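\documentclass[11pt]{article}

\title{Which smooth iterations are ultrametric contractions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[sort,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\newterm}[1]{\emph{#1}}

\newcommand{\setst}[2]{\left\{#1\;\middle|\;#2\right\}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Qpbar}{\overline{\mathbb{Q}}_p}
\newcommand{\Mat}{\operatorname{Mat}}

\begin{document}

\maketitle

\begin{abstract}
Weighted maximum norms and products of ultrametrics are both used to
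prove that an iteration can run asynchronously, and it has been claimed
that a contraction of the first kind is always one of the second.
We consider a continuously differentiable iteration on $\RR^n$, divided
among two or more processors, near an isolated fixed point whose
Jacobian is absolutely irreducible and non-cyclic relative to that
division. We show that it is a strict contraction for some product
ultrametric if and only if two conditions hold: it becomes linear after
a separate change of coordinates on each processor, and no matrix
assembled from integer multiples of the blocks of the Jacobian has
eigenvalue~$1$. The same conditions characterize contractions that are
strict only on orbits. The ultrametrics are arbitrary, and those which
work are never Borel.

When the Jacobian has algebraic entries, the second condition says that
the linear iteration contracts $p$-adically for some prime $p$.
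With one processor per unknown, the Jacobi method for the Poisson
equation on a grid of three or more points is therefore not an
ultrametric contraction. PageRank with damping factor $0.85$ is one, on
any strongly connected graph with no out-degree divisible by~$17$.
\end{abstract}

\clearpage

\section{Introduction}

An iteration that is shared among several processors can often be
proved to tolerate asynchrony by showing that it contracts a suitable
distance. The distance should be the maximum of separate distances, one
for each processor, so that its balls are boxes. In numerical work these
are usually weighted norms. Gurney~\cite{Gurney17} proposed using
ultrametrics instead, and called the number of factors the
\emph{dimension} of the resulting space. He also asserted that the
ultrametric method includes the numerical one: that a contraction in a
weighted maximum norm is a strict contraction for an ultrametric of the
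same dimension \cite[Section~4.2]{Gurney17}.

The distances offered there are the norms themselves, which are not
ultrametrics. But one might expect some other choice to work. With a
single processor there is always such a choice, and no continuity or
completeness is being asked for. So which numerical iterations really
are ultrametric contractions?

Two examples suggest that the answer is unusual. Let
\[
  \sigma(x,y) = \bigl(c(x+y),\, c(x+y)\bigr),
\]
which contracts the maximum norm whenever $0<c<1/2$. If $c = 1/3$, and
$\sigma$ is a strict contraction for the product of ultrametrics $d_1$
and $d_2$, then we can compare $\sigma(0,y)$ with $\sigma(1,y)$ for
$y=0,1,2$. This gives the contradiction
\[
  d_1(0,1) \le \max\bigl(d_1(0,\tfrac13),\, d_1(\tfrac13,\tfrac23),\,
  d_1(\tfrac23,1)\bigr) < d_1(0,1).
\]
If $c=2/5$, on the other hand, then $\sigma$ is a strict contraction on
rational points for the $2$-adic distance, and that distance can be
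extended to all real points.

In this paper we answer the question for continuously differentiable
iterations near an isolated fixed point, under an irreducibility and
non-cyclicity assumption on the Jacobian. Each processor may hold one
number or a vector. The mere existence of a product ultrametric turns
out to force an addition law on the states of each processor, and the
iteration must be linear with respect to these laws. What remains is an
arithmetic condition on the Jacobian. When its entries are algebraic,
the condition is that some prime plays the part that $2$ plays above.

In the final part of the paper we apply the classification to the Jacobi
method and to PageRank. We also find that almost every linear iteration
admits a product ultrametric of the full dimension, whereas a generic
nonlinear one admits none of dimension two or more, however its
coordinates are grouped.

\section{Background}

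We first recall the contraction conditions and what is known about them
(Section~\ref{ssec:ultra}), and then describe the matrices to which our
theorem applies (Section~\ref{ssec:coupled}).

\subsection{Ultrametric products}
\label{ssec:ultra}

Let $M = M_1\times\cdots\times M_k$, and write $\sigma_i$ for the $i$th
component of a map $\sigma$ into $M$. Let $\Gamma$ be a totally ordered
set with least element $0$. An \newterm{ultrametric} on $M_i$ is a
symmetric function $d_i : M_i\times M_i\to\Gamma$, vanishing exactly on
the diagonal, with $d_i(a,c)\le\max(d_i(a,b),d_i(b,c))$.

\begin{definition}
A \newterm{product ultrametric} on $M$ is a function
$d(x,y)=\max_i d_i(x_i,y_i)$, where the $d_i$ are ultrametrics with
values in a common $\Gamma$. With respect to $d$, a map $\sigma$ is
\begin{itemize}
\item a \newterm{contraction} if $d(\sigma(x),\sigma(y))\le d(x,y)$
  for all $x$ and $y$;
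\item a \newterm{strict contraction} if this inequality is strict
  whenever $x\ne y$;
\item an \newterm{orbit-strict contraction} if it is a contraction, and
  $d(\sigma(x),\sigma^2(x))<d(x,\sigma(x))$ whenever $x\ne\sigma(x)$.
\end{itemize}
\end{definition}

When $M=\RR^n$, one of these conditions holds \newterm{near} a point if
the inequalities are true for all $x$ and $y$ in some Euclidean
neighborhood of that point. Topological words refer to the Euclidean
topology unless we say otherwise. We do not require $d$ to be complete,
to have finite image, or to be related to that topology.

Chazan and Miranker~\cite{ChazanMiranker69} showed that a real linear
iteration with matrix $A$ converges asynchronously, with one processor
per coordinate, exactly when the matrix $|A|$ of absolute values has
spectral radius below $1$. This is equivalent to contraction in a
weighted maximum norm, a condition which also suffices for nonlinear
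maps~\cite{FrommerSzyld00}. Orbit-strict contractions are the ones that
appear in Gurney's main theorem, and strict contractions are used in his
applications to routing and logic programming~\cite{Gurney17}. Later
work replaced the contraction inequality by a comparison with the fixed
point alone, and then dropped the ultrametric
axioms~\cite{DaggittZmigrodGriffin20,DaggittGriffin20}. It does not
determine which maps satisfy the original conditions.

Converses of Banach's theorem go back to Bessaga~\cite{Bessaga59}. There
are versions for commuting families and semigroups of
maps~\cite{Wong66,KoTan79}, for ultrametrics~\cite{HitzlerSeda01}, and
for general convergent iterative methods~\cite{DaskalakisEtAl17}. These
construct one distance on the whole state space, and do not ask that it
respect a given product decomposition. It is that requirement which
produces the restrictions found here.

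Two devices will be used for building ultrametrics. Firstly,
ultrametrics on subsets of the $M_i$ can be extended to the whole sets,
by giving all remaining pairs of distinct points a new largest distance.
Secondly, we can take limits.

\begin{lemma}\label{lem:limit}
Let $(d^\lambda)_{\lambda\in I}$ be product ultrametrics on $M$ with
values in $\Gamma$, and let $\mathcal F$ be a proper filter on $I$.
There is a product ultrametric $d$ on $M$ which satisfies every
inequality between two distances, strict or not, that is satisfied by
$d^\lambda$ for all $\lambda$ in some member of $\mathcal F$.
\end{lemma}
\begin{proof}
Extend $\mathcal F$ to an ultrafilter, and let $d_i(a,b)$ be the class
of $(d_i^\lambda(a,b))_\lambda$ in the corresponding ultrapower of
$\Gamma$. The ultrapower is totally ordered, and passage to it preserves
comparisons and finite maxima.
\end{proof}

\subsection{Coupled matrices}
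\label{ssec:coupled}

Divide the coordinates of $V=\RR^n$ among $k\ge2$ processors, so that
$V=V_1\oplus\cdots\oplus V_k$ with $n_i=\dim V_i\ge1$. Let $P_i$ be the
projection onto $V_i$. Real vectors carry the maximum norm, and real
matrices the associated operator norm.

The \newterm{blocks} of an $n$ by $n$ matrix $A$ are $A_{ij}=P_iAP_j$,
which we also regard as maps from $V_j$ to $V_i$. A \newterm{walk} of
length $|\omega|=\ell$ is any sequence $\omega=(i_0,\dots,i_\ell)$ of
processors. Its product is
\[
  A_\omega = P_{i_\ell}A\cdots AP_{i_1}AP_{i_0}.
\]

\begin{definition}
A real matrix $A$ is \newterm{coupled} if
\begin{itemize}
\item[(C1)] the only subspaces of $\CC^n$ that are invariant under $A$
  and every $P_i$ are $0$ and $\CC^n$; and
\item[(C2)] there is no basis of $V$, made up of bases of the $V_i$, in
  which $A$ has exactly one nonzero entry in each row and column.
\end{itemize}
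\end{definition}

Suppose that each processor holds one coordinate, and draw an arc from
$j$ to $i$ whenever $A_{ij}\ne0$. Then $A$ is coupled exactly when this
graph is strongly connected and is not a single cycle. For any division
of the coordinates, almost every matrix is coupled (see the proof of
Corollary~\ref{cor:generic}).

\begin{definition}
Let $I$ be a finite nonempty set, let $\pi:I\to\set{1,\dots,k}$ be any
map, and let $z_{\alpha\beta}$ be integers. The block matrix
\[
  C=\bigl(z_{\alpha\beta}\,A_{\pi(\alpha)\pi(\beta)}\bigr)_{\alpha,\beta\in I},
\]
acting on $\bigoplus_\alpha V_{\pi(\alpha)}$, is called a \newterm{lift}
of $A$.
\end{definition}

So a lift is obtained by making copies of the processors, and joining
the copies with integer multiplicities. For the example in the
introduction with $c=1/3$, the $1$ by $1$ matrix $3A_{11}=(1)$ is a lift.

Let $\Lambda$ be the ring generated by $A$ and the $P_i$, which is the
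integer span of all the $A_\omega$. The walks of positive length span an
ideal $J$, and $J^\ell$ is the integer span of the $A_\omega$ with
$|\omega|\ge\ell$.

\begin{lemma}\label{lem:span}
If $A$ is coupled, then $\Lambda$ and each $J^\ell$ span $\Mat_n(\RR)$
over $\RR$.
\end{lemma}
\begin{proof}
For $\Lambda$ this is Burnside's theorem, applied to (C1). As $k\ge2$,
condition (C1) also gives $A\ne0$. So the real span of $J$ is a nonzero
ideal of the simple algebra $\Mat_n(\RR)$, and must be all of it. The
same then holds for the powers of $J$.
\end{proof}

Now let $\sigma$ be a $C^1$ map with $\sigma(0)=0$ and Jacobian $A$ at
$0$. We can pass a value along a walk $\omega=(i_0,\dots,i_\ell)$, while
choosing the other inputs freely at each step. Given small
$a\in V_{i_0}$ and $s=(s^1,\dots,s^\ell)$, with
$s^t\in\ker P_{i_{t-1}}$, put
\[
  a_0=a,\qquad a_t=\sigma_{i_t}(a_{t-1}+s^t),\qquad T_\omega(a,s)=a_\ell .
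\]
Then $\partial_aT_\omega(0,0)=A_\omega$. The next lemma says that on a
long walk, the free inputs can move the result in any direction.

\begin{lemma}\label{lem:steer}
If $A$ is coupled, there is an $L\ge1$ such that
$\partial_sT_\omega(0,0)$ is onto $V_{i_\ell}$ for every walk $\omega$
of length $\ell\ge L$.
\end{lemma}
\begin{proof}
Call a row vector $f$ \emph{pure} if $f=fP_i$ for some $i$. Let $Y_\ell$
be the set of $f$ for which $f,fA,\dots,fA^\ell$ are all pure. The
derivative of $T_\omega$ with respect to $s^t$ is the restriction of
$P_{i_\ell}A\cdots P_{i_t}A$ to $\ker P_{i_{t-1}}$. Suppose that
$f=fP_{i_\ell}$ annihilates all of these derivatives. Taking
$t=\ell,\ell-1,\dots,1$ in turn, we find that
$fA^u=fA^uP_{i_{\ell-u}}$ for $u\le\ell$, so $f\in Y_\ell$.

The $Y_\ell$ are finite unions of subspaces, and they decrease. By
Hilbert's basis theorem, they are equal to their intersection $Y$ for
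all $\ell$ from some $L$ onward. It remains to show that $Y=\set0$.
Note that (C1) also holds for row vectors, by taking annihilators.

Suppose that $Y\neq\set0$. We have $YA\subseteq Y$. No nonzero $g\in Y$
has $gA=0$, since it would span an invariant line. So each nonzero $g$
in $Y$ lies in exactly one of the subspaces
\[
  F_\kappa=\setst{g}{gA^t=gA^tP_{\kappa_t}\text{ for all }t\ge0},
\]
where $\kappa$ ranges over infinite sequences of processors. These
subspaces are independent. Indeed, given finitely many sequences and a
large enough $u$, the product $P_{\kappa_0}AP_{\kappa_1}\cdots
AP_{\kappa_u}$ is injective on $F_\kappa$ and zero on the other
subspaces.

Hence only finitely many $F_\kappa$ are nonzero. Since $A$ maps
$F_\kappa$ injectively into the subspace for the shifted sequence, one
of the nonzero ones has periodic $\kappa$, of least period $h$ say. Let
$g$ be an eigenvector of $A^h$ in $F_\kappa\otimes\CC$. The span of
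$g,gA,\dots,gA^{h-1}$ is invariant under $A$ and the $P_i$, so $h\ge n$.
The $h$ shifts of $\kappa$ give independent nonzero subspaces, so $h=n$
and each of them is a line. A nonzero $f\in F_\kappa$ then yields a
basis $f,fA,\dots,fA^{n-1}$ of pure rows, which $A$ permutes up to
nonzero scalars. The dual basis contradicts (C2).
\end{proof}

\section{The main result}
\label{sec:main}

The purpose of this section is to prove the following classification.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a $C^\nu$ map, $1\le\nu\le\infty$, from an open subset
of $V$ to $V$. Let $x^\ast$ be an isolated fixed point, at which the
Jacobian $A$ is coupled. The following are equivalent.
\begin{enumerate}
\item For some product ultrametric, $\sigma$ is an orbit-strict
  contraction near $x^\ast$.
\item For some product ultrametric, $\sigma$ is a strict contraction
  near $x^\ast$.
\item No lift of $A$ has eigenvalue $1$, and there are $C^\nu$ local
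  diffeomorphisms $\psi_i:(V_i,0)\to(V_i,x_i^\ast)$, with derivative the
  identity at $0$, whose product $\psi$ satisfies
  $\sigma\circ\psi=\psi\circ A$ near $0$.
\end{enumerate}
If $\sigma$ is affine on $V$, then ``near $x^\ast$'' may be replaced by
``on all of $V$''.
\end{theorem}

Clearly (2) implies (1). We first construct the ultrametric needed to
get from (3) to (2). For the remaining implication, we show how a bound
on the distance between two points can be carried to other points. This
gives the condition on lifts, and then the change of coordinates.
Throughout, we translate so that $x^\ast=0$.

\subsection{Constructing an ultrametric}

There is a test for strict contraction that works for any map $\sigma$
of any product $M=M_1\times\cdots\times M_k$ to itself. On finite sets,
the refinement in its proof is the familiar one from the theory of
definite automata~\cite{PerlesRabinShamir63}.

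A \newterm{pair} is a two-element subset of one of the $M_i$, which we
regard as disjoint sets. If $x$ and $y$ differ only in component $j$,
and $\sigma_i(x)\ne\sigma_i(y)$, then $\set{\sigma_i(x),\sigma_i(y)}$ is
an \newterm{image} of the pair $\set{x_j,y_j}$.

\begin{definition}
A set $S$ of pairs \newterm{supports} the pair $\set{a,b}$ if $a$ and
$b$ are joined by a path in the graph whose edges are the images of
members of $S$. An \newterm{obstruction} is a finite nonempty set of
pairs that supports each of its own members.
\end{definition}

\begin{lemma}\label{lem:obstruction}
A map is a strict contraction for some product ultrametric if and only
if it has no obstruction.
\end{lemma}
\begin{proof}
By changing one component at a time, we see that $\sigma$ is a strict
contraction exactly when every image is shorter than the pair it came
from. If so, a longest member of an obstruction would be joined by a
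path of shorter pairs, which is impossible.

Suppose there is no obstruction, and choose finite sets
$X_i\subseteq M_i$. Let $E_0$ be the set of all pairs inside the $X_i$,
and let $E_{t+1}$ consist of the members of $E_0$ that are supported by
$E_t$. These sets decrease, and each of them, with the diagonal added,
is an equivalence relation on every $X_i$. They stabilize at a set which
supports its own members, and so is empty. Give a pair in
$E_t\setminus E_{t+1}$ the length $2^{-t}$, and give every pair outside
$E_0$ the length $2$. This defines a product ultrametric $d^X$. If a
pair and one of its images both lie in $E_0$, then the image is shorter.
Now apply Lemma~\ref{lem:limit}, with the filter of all sufficiently
large choices of $X$.
\end{proof}

\begin{lemma}\label{lem:sufficient}
If no lift of a real matrix $A$ has eigenvalue $1$, then $A$ is a strict
contraction on $V$ for some product ultrametric.
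\end{lemma}
\begin{proof}
Suppose $S$ is an obstruction. For $\alpha\in S$, let $V_{\pi(\alpha)}$
be the space that contains it, and let $s_\alpha\ne0$ be the difference
of its two points, in either order. The points of an image of $\beta$ in
$V_i$ differ by $\pm A_{i\pi(\beta)}s_\beta$. Adding up these
differences along the path that joins the points of $\alpha$, we obtain
integers $z_{\alpha\beta}$ with
$s_\alpha=\sum_\beta z_{\alpha\beta}A_{\pi(\alpha)\pi(\beta)}s_\beta$.
So a lift has eigenvalue $1$.
\end{proof}

Under condition (3), we can transfer this ultrametric through $\psi$ to
a neighborhood of $0$, and then extend it. This proves that (3) implies
(2). If $\sigma$ is affine then $\psi$ can be taken to be a translation,
and the conclusion holds on all of $V$.

\subsection{Transporting distances}

From now on we assume condition (1). With $L$ as in
Lemma~\ref{lem:steer}, let $W_{ij}=P_iJ^LP_j$. By Lemma~\ref{lem:span},
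this additive group contains a lattice in the space of linear maps from
$V_j$ to $V_i$. So there is a constant $\mu$ such that, for all $i$ and
$j$, every such linear map is within $\mu$ of an element of $W_{ij}$. In
particular, $W_{ii}$ contains an invertible element, close to a large
multiple of the identity.

\begin{lemma}\label{lem:transport}
For each $w\in W_{ij}$ there is a $C^\nu$ function
$\tau_w(a,b,z)\in V_i$, defined for small $a,b\in V_j$ and $z\in V_i$,
such that
\[
  \tau_w(a,a,z)=z,\qquad \partial_b\tau_w(0,0,0)=w,\qquad
  d_i\bigl(z,\tau_w(a,b,z)\bigr)\le d_j(a,b).
\]
If $\sigma=A$ then $\tau_w(a,b,z)=z+w(b-a)$. If, moreover, $A$ is a
contraction on all of $V$, then the inequality holds for all $a$, $b$
and $z$.
\end{lemma}
\begin{proof}
First let $w=A_\omega$, where $\omega$ is a walk from $j$ to $i$ of
length at least $L$. By Lemma~\ref{lem:steer} and the implicit function
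theorem, there is a $C^\nu$ function $S$ with $S(0,0)=0$ and
$T_\omega(a,S(a,z))=z$. Put
\[
  \tau_w(a,b,z)=T_\omega(b,S(a,z)).
\]
As $\sigma$ is a contraction,
$d_i(T_\omega(a,s),T_\omega(b,s))\le d_j(a,b)$, so this function has the
required properties.

The first identity gives $\partial_a\tau_w=-w$ and
$\partial_z\tau_w=\mathrm{id}$ at the origin. Hence $\tau_w(b,a,z)$ will
serve for $-w$, and $\tau_w(a,b,\tau_{w'}(a,b,z))$ will serve for
$w+w'$. These operations generate $W_{ij}$. If $\sigma=A$, then
$T_\omega$ is linear and $S$ can be chosen linear, which gives the
remaining statements.
\end{proof}

This is already enough to deal with linear iterations.

\begin{lemma}\label{lem:necessary}
Let $A$ be coupled, and suppose that $1$ is not an eigenvalue of $A$.
If $A$ is an orbit-strict contraction near $0$, then no lift of $A$ has
eigenvalue $1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:limit} to the ultrametrics $d(x/t,y/t)$, as the
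integer $t$ tends to infinity. This allows us to assume that $A$ is an
orbit-strict contraction on all of $V$.

Suppose that $Cs=s$ for a lift $C$ and a vector $s\ne0$. Let
$r=\max_\alpha d_{\pi(\alpha)}(0,s_\alpha)$, so $r>0$, and define
\[
  H_i=\setst{h\in V_i}{\forall z:\ d_i(z,z+h)\le r},\qquad
  H_i^-=\setst{h\in V_i}{\forall z:\ d_i(z,z+h)<r}.
\]
These are additive groups. Since $s=C^Ls$, each $s_\alpha$ is a sum of
terms $ws_\beta$ with $w\in W_{\pi(\alpha)\pi(\beta)}$. By
Lemma~\ref{lem:transport}, it follows that $s_\alpha\in H_{\pi(\alpha)}$.

Let $h\in H_j$, and choose $x$ with $Ax-x=h$. Then $d(x,Ax)\le r$, and
so $d(Ax,A^2x)<r$. The $i$th components of $Ax$ and $A^2x$ differ by
$A_{ij}h$. Applying Lemma~\ref{lem:transport} to those two components
gives
\[
  W_{li}A_{ij}H_j\subseteq H_l^-\qquad\text{for all $l$, $i$ and $j$.}
\]
Since $s=C^{L+1}s$, every $s_\alpha$ lies in $H^-_{\pi(\alpha)}$. This
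contradicts the choice of $r$.
\end{proof}

\subsection{Paths in a ball}

We return to the nonlinear map. The next lemma provides the link between
the ultrametric and the Euclidean topology. Its use of a degree argument
to spread a path over an open set is in the spirit of Yamabe's theorem
on path-connected subgroups~\cite{Yamabe50}.

Let $U_i$ be the set of vectors in $V_i$ of norm less than $\varepsilon$.

\begin{lemma}\label{lem:spread}
The following holds for all sufficiently small $\varepsilon$. Let
$\Delta$ be a nonempty initial segment of $\Gamma$, and call two points
of $V_i$ equivalent if their distance is in $\Delta$. If some $U_j$
contains a nonconstant continuous path of equivalent points, then each
$U_i$ lies in a single equivalence class.
\end{lemma}
\begin{proof}
Let $N=n(\mu+1)+1$. For each $i$ and $j$, each matrix unit
$E_{lh}:V_j\to V_i$, and each sign, choose an element of $W_{ij}$ within
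$\mu$ of $\pm NE_{lh}$. Let $\tau^\pm_{lh}$ be the corresponding
function from Lemma~\ref{lem:transport}. Take $\varepsilon$ so small
that these finitely many functions have the properties in that lemma on
$U_j\times U_j\times U_i$, and satisfy
$\|\partial_b\tau^\pm_{lh}\mp NE_{lh}\|\le\mu+1$ there. Then
\begin{equation}\label{eq:move}
  \norm{\tau^\pm_{lh}(a,b,z)-z\mp NE_{lh}(b-a)}\le(\mu+1)\norm{b-a}.
\end{equation}

Let $\gamma$ be the given path, with $\gamma(0)=a$, and fix $z\in U_i$.
For a small $\eta>0$, stop the path when $\norm{\gamma(t)-a}$ first
equals $\eta$, and parametrize this part of it by $[0,1]$. Choose a
coordinate $h$ in which $\gamma(1)-a$ has absolute value $\eta$. For
$1\le l\le n_i$ and $-1\le t\le1$, let
\[
  g_{l,t}(y)=\tau^{\pm}_{lh}\bigl(a,\gamma(|t|),y\bigr),
\]
where the sign is that of $t$. Both signs give the identity at $t=0$, so
this is continuous in $(t,y)$. It moves each point to an equivalent one,
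at Euclidean distance $O(\eta)$. If $\eta$ is small enough, then
\[
  F(t_1,\dots,t_{n_i})=g_{1,t_1}\circ\cdots\circ g_{n_i,t_{n_i}}(z)
\]
is defined and continuous on $[-1,1]^{n_i}$, and all of its values are
equivalent to $z$.

By \eqref{eq:move}, on the face $t_l=\pm1$ the $l$th coordinate of $F-z$
is $\pm N(\gamma(1)-a)_h$, with an error of at most
$n(\mu+1)\eta=(N-1)\eta$. It therefore has absolute value at least
$\eta$, and opposite signs on the two faces. By the Poincar\'e--Miranda
theorem, $F$ takes every value within $\eta$ of $z$. So each equivalence
class meets $U_i$ in an open set, and $U_i$ is connected.
\end{proof}

For each $i$, let $\tau_i$ be the function $\tau_w$ for some invertible
$w\in W_{ii}$. Fix $\varepsilon$ small enough for Lemma~\ref{lem:spread},
and also so that $\tau_i$ has the properties of
Lemma~\ref{lem:transport} on $U_i^3$, and $\tau_i(a,b,0)$ is injective
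in $b$ there. Thus $\tau_i(a,b,0)=0$ only when $a=b$.

\begin{definition}
A radius $r\in\Gamma$ is \newterm{fine} if $r<d_j(a,b)$ for some $j$ and
some $a,b\in U_j$. Two functions $u$ and $v$, from the same set to
$V_i$, are \newterm{parallel} if there is one fine $r$ such that
$d_i(u(y),v(y))\le r$ for all $y$.
\end{definition}

The fine radii form a nonempty initial segment of $\Gamma$, and being
parallel is an equivalence relation.

\begin{lemma}\label{lem:fine}
\leavevmode
\begin{enumerate}
\item[(a)] A continuous path in $U_i$ that stays in a ball of fine
  radius is constant.
\item[(b)] The distance between any two points of $U_i$ is fine.
\item[(c)] Let $u$ and $v$ be parallel continuous functions on a
  path-connected space, with values in a sufficiently small neighborhood
  of $0$ in $V_i$. If they agree at one point, then they are equal.
\end{enumerate}
\end{lemma}
\begin{proof}
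For (a), apply Lemma~\ref{lem:spread} to the segment of radii up to and
including the given one. A nonconstant path would show that this radius
is not fine.

For (b), since $A\ne0$, there are arbitrarily small $x$ with
$\sigma(x)\ne0$. The fixed point is isolated, so $\sigma(x)$ and
$\sigma^2(x)$ differ in some component $j$. When $x$ is small enough,
\[
  \gamma(t)=\tau_j\bigl(\sigma(tx)_j,\ \sigma^2(tx)_j,\ 0\bigr),
  \qquad 0\le t\le1,
\]
is a path in $U_j$ with $\gamma(0)=0\ne\gamma(1)$, and both $tx$ and
$\sigma(tx)$ stay in $\prod_iU_i$. For $t>0$ the point $tx$ is not
fixed, so
\[
  d_j(0,\gamma(t))\le d\bigl(\sigma(tx),\sigma^2(tx)\bigr)
  <d\bigl(tx,\sigma(tx)\bigr).
\]
Hence $d_j(0,\gamma(t))$ is fine for every $t$. Now apply
Lemma~\ref{lem:spread} to the segment of all fine radii.

For (c), the continuous function $y\mapsto\tau_i(u(y),v(y),0)$ takes its
values in $U_i$, and in a ball of fine radius about $0$. It is constant
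by (a), and it vanishes at one point. So it vanishes everywhere, which
means that $u=v$.
\end{proof}

\subsection{Recovering addition}

The function $\tau_i$ resembles a Mal'cev operation, and the following
argument is modeled on the way that such operations give rise to affine
structure in universal algebra~\cite{Gumm79}. Here the identities come
from Lemma~\ref{lem:fine}(c). They are asserted only for sufficiently
small arguments.

The map $c\mapsto\tau_i(0,c,0)$ has invertible derivative at $0$. Let
$c_i$ be its local inverse, and define a $C^\nu$ operation near $0$ in
$V_i$ by
\[
  b\oplus z=\tau_i(0,c_i(b),z).
\]
On $V$, let $\oplus$ act componentwise.

\begin{lemma}\label{lem:group}
The operation $\oplus$ makes a neighborhood of $0$ in $V_i$ into a
commutative local group, and
$\sigma(b\oplus x)=\sigma(b)\oplus\sigma(x)$.
\end{lemma}
\begin{proof}
We have $b\oplus0=b$ and $0\oplus z=z$. For fixed $b$, the function
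$z\mapsto b\oplus z$ is parallel to the identity, because
\[
  d_i(z,b\oplus z)\le d_i(0,c_i(b))
\]
and the right side is fine by Lemma~\ref{lem:fine}(b). So the functions
$z\mapsto a\oplus(b\oplus z)$ and $z\mapsto(a\oplus b)\oplus z$ are
parallel. They agree at $z=0$, and by Lemma~\ref{lem:fine}(c) they are
equal. Left and right inverses exist by the implicit function theorem,
and they coincide by associativity. We therefore have a local group.

Now fix a small $b\in V$. Since $\sigma$ is a contraction, the function
$x\mapsto\sigma_i(b\oplus x)$ is parallel to $\sigma_i$. So is
$x\mapsto\sigma_i(b)\oplus\sigma_i(x)$, and the two agree at $x=0$. They
are equal, and $\sigma$ is a local homomorphism.

It follows that each $T_\omega$ is a local homomorphism too, and so
\[
  T_\omega(a,0)\oplus T_\omega(0,s)=T_\omega(a,s)
  =T_\omega(0,s)\oplus T_\omega(a,0).
\]
When $|\omega|\ge L$, every small $z$ has the form $T_\omega(0,S(0,z))$.
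Hence $T_\omega(a,0)$ is central, meaning that it commutes with all
small elements. Also
\[
  T_\omega(b,S(a,z))=T_\omega(b,0)\oplus T_\omega(a,0)^{-1}\oplus z,
\]
where the inverse is taken in the local group. So every function
constructed in Lemma~\ref{lem:transport} has the form
$\zeta(a,b)\oplus z$, with $\zeta(a,b)$ central. In particular
$b=\tau_i(0,c_i(b),0)$ is central, for every small $b$.
\end{proof}

\begin{lemma}\label{lem:linearize}
There are local diffeomorphisms $\psi_i$ as in condition (3) of
Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Every locally Euclidean local group is locally isomorphic to a Lie
group~\cite{Goldbring10}. Ours is commutative and has dimension $n_i$,
so there is a local homeomorphism $\psi_i:(V_i,0)\to(V_i,0)$ with
\[
  \psi_i(u+v)=\psi_i(u)\oplus\psi_i(v).
\]
Its regularity follows by the usual averaging argument. Let $\chi\ge0$
be a smooth function of integral $1$, supported close to $0$, and put
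$G(b)=\int(b\oplus\psi_i(v))\,\chi(v)\,dv$. This is a $C^\nu$ function
whose derivative at $0$ is close to the identity, so it has a $C^\nu$
local inverse. Since $G(\psi_i(u))=\int\psi_i(u+v)\chi(v)\,dv$ is smooth
in $u$, the map $\psi_i$ is $C^\nu$.

If $D\psi_i(0)u=0$, then differentiating
$\psi_i(tu+t'u)=\psi_i(tu)\oplus\psi_i(t'u)$ at $t'=0$ shows that
$\psi_i(tu)$ is constant in $t$, and so $u=0$. Thus $D\psi_i(0)$ is
invertible. After composing with a linear map, we may take it to be the
identity.

By Lemma~\ref{lem:group}, the map $\psi^{-1}\circ\sigma\circ\psi$ is
additive near $0$. It is differentiable at $0$ with derivative $A$, and
so it is equal to $A$ near $0$.
\end{proof}

Transferring the ultrametric through $\psi$ makes $A$ an orbit-strict
contraction near $0$. As $0$ is an isolated fixed point of $A$, the
number $1$ is not an eigenvalue, and Lemma~\ref{lem:necessary} supplies
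the condition on lifts. So (1) implies (3), and Theorem~\ref{thm:main}
is proved.

\section{Lifts and primes}
\label{sec:primes}

A matrix has infinitely many lifts. When its entries are algebraic, the
condition on all of them can be replaced by the existence of one prime.

\begin{definition}
Let the entries of $A$ lie in a number field $K\subset\RR$, and let
$|\cdot|_v$ be a nontrivial non-Archimedean absolute value on $K$. Then
$A$ \newterm{contracts at $v$} if $A_\omega$ tends to $0$ with respect
to $|\cdot|_v$ as $|\omega|\to\infty$.
\end{definition}

This says that the joint spectral radius of the blocks is less than $1$
at $v$. It is the $p$-adic counterpart of the Chazan--Miranker condition.

\begin{theorem}\label{thm:primes}
Let $A$ have entries in a number field $K\subset\RR$.
\begin{enumerate}
\item[(a)] If $A$ contracts at some $v$, then no lift of $A$ has
  eigenvalue $1$. Moreover, there are a real-valued product ultrametric
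  $d$ on $V$ and a $\theta<1$ with $d(Ax,Ay)\le\theta\,d(x,y)$ for all
  $x$ and $y$.
\item[(b)] If $A$ is coupled, and no lift of $A$ has eigenvalue $1$,
  then $A$ contracts at some $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $C$ be a lift. The blocks of $C^\ell$ are integer
combinations of products $A_\omega$ with $|\omega|=\ell$, so
$C^\ell\to0$ at $v$. Hence $C$ has no nonzero fixed vector over $K$, and
so none over $\RR$.

The ultrametric comes from the norm construction of Rota and
Strang~\cite{RotaStrang60}. Let $K_v$ be the completion of $K$, and let
$\norm{\cdot}_v$ denote the maximum norm over $K_v$. Choose $\ell\ge1$
with $\norm{A_\omega}_v\le1/2$ for all walks of length $\ell$, and let
$\theta=2^{-1/\ell}$. On $K_v^{n_j}$ define the ultrametric norm
\[
  N_j(x)=\max\setst{\theta^{-|\omega|}\norm{A_\omega x}_v}
  {\omega\text{ starts at }j,\ 0\le|\omega|<\ell}.
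\]
Then $N_i(A_{ij}x)\le\theta N_j(x)$. The vector spaces $\RR$ and $K_v$
both have dimension $2^{\aleph_0}$ over $K$. A $K$-linear bijection
between them, applied to each coordinate, commutes with $A$ and carries
these norms to the required ultrametrics on the $V_j$.

For (b), we first show that $J^\ell\ne J^{\ell+1}$ for every $\ell\ge1$.
Otherwise, there is an $\ell'$ such that each $A_\omega$ with
$|\omega|=\ell$ is an integer combination of products along walks with
the same endpoints and with lengths in $(\ell,\ell']$. Let $I$ be the
set of walks with lengths in $[\ell,\ell']$, and let $\pi(\omega)$ be
the last processor of $\omega$. Put $s_\omega=A_\omega x$, choosing $x$
so that $s\neq0$; this is possible because $J^\ell\ne0$. If
$|\omega|>\ell$, then $s_\omega=A_{\pi(\omega)\pi(\omega')}s_{\omega'}$,
where $\omega'$ is $\omega$ without its last step. If $|\omega|=\ell$,
then $s_\omega$ is an integer combination of such expressions. So $s$ is
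fixed by a lift, contrary to assumption.

By Lemma~\ref{lem:span}, the rational span of $J$ contains an invertible
matrix. This matrix is algebraic over $\QQ$, so the identity is a
rational combination of its positive powers. Hence $J$ contains $q$
times the identity for some positive integer $q$, and
$q^\ell\Lambda\subseteq J^\ell$. The additive group of $\Lambda$ is
torsion-free of finite rank, so its quotient by any positive integer is
finite. The rings $\Lambda/J^\ell$ are therefore finite, of strictly
increasing order, and only primes dividing $q$ divide their orders. For
one such prime $p$, their $p$-primary parts $R_\ell$ have unbounded
order.

Let $R$ be the inverse limit of the $R_\ell$, an infinite compact
$\ZZ_p$-algebra. Finitely many elements of $\Lambda$ span
$\Lambda/p\Lambda$. They generate each finite $p$-group $R_\ell$, and by
compactness they generate $R$ as a $\ZZ_p$-module. Each $p^tR$ is
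therefore closed and of finite index, and so is open. It follows that
$p^tR$ contains the image of $J^\ell$ for all large $\ell$. Since $R$ is
infinite, $R\otimes_{\ZZ_p}\Qpbar$ is a nonzero quotient of the
finite-dimensional algebra $B=\Lambda\otimes_\ZZ\Qpbar$. Any simple
module for this quotient is a simple $B$-module on which $A_\omega\to0$
as $|\omega|\to\infty$.

Finally, we have
\[
  B\subseteq\Mat_n(K)\otimes_\QQ\Qpbar=\prod_{\iota}\Mat_n(\Qpbar),
\]
where $\iota$ ranges over the embeddings of $K$ in $\Qpbar$. By
Lemma~\ref{lem:span}, $\Lambda$ contains a $K$-basis of $\Mat_n(K)$, so
$B$ projects onto each factor. The corresponding modules $\Qpbar^{\,n}$
are thus simple, and their sum is faithful. Every simple $B$-module is
therefore isomorphic to one of them. So $\iota(A_\omega)\to0$ for some
$\iota$, and $A$ contracts at the absolute value induced by $\iota$.
\end{proof}

This makes the condition effective for rational matrices. Over a
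complete algebraically closed non-Archimedean field, the joint spectral
radius of a finite set of $n$ by $n$ matrices is the largest $\ell$th
root of the spectral radius of a product of length $\ell\le n^2$
\cite[Theorem~7]{Breuillard21}. So a rational $A$ contracts at $p$
exactly when $p$ divides the numerator of every non-leading coefficient
of the characteristic polynomial of $A_\omega$, for all walks with
$1\le|\omega|\le n^2$.

\section{Application to numerical iterations}

\subsection{One processor per unknown}

When each processor holds one coordinate, the test is simpler still. The
\newterm{weight} of a simple cycle in the graph of $A$ is the product of
the entries along it. Loops count as cycles.

\begin{corollary}\label{cor:cycles}
Let $A$ be a rational matrix of size $n\ge2$ that does not have
eigenvalue $1$, and whose graph is strongly connected and is not a
single cycle. Let $b\in\RR^n$. Then $x\mapsto Ax+b$ is an orbit-strict
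contraction for some product ultrametric on the $n$ coordinates if and
only if the cycle weights, in lowest terms, have numerators with a
common prime factor. In that case it is a strict contraction.
\end{corollary}
\begin{proof}
A walk in the graph decomposes into simple cycles and a path of length
less than $n$, and any cycle can be repeated indefinitely. So $A$
contracts at $p$ exactly when every cycle weight has $p$-adic absolute
value less than $1$. Now use Theorems~\ref{thm:main}
and~\ref{thm:primes}.
\end{proof}

The Jacobi method for the five-point Poisson equation, on a connected
grid with Dirichlet boundary conditions, has $A$ equal to a quarter of
the adjacency matrix. It converges asynchronously, by the
Chazan--Miranker theorem. But it has cycles of weight $1/16$. So if
there are at least three unknowns, it is not an orbit-strict contraction
for any product ultrametric on them.

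For PageRank with damping factor $c$, a link from $j$ to $i$ has the
entry $c/\deg(j)$, where $\deg(j)$ is the out-degree. Suppose that the
graph is strongly connected. If $c=0.85=17/20$, and no out-degree is
divisible by $17$, then $A$ contracts at $17$, and
Theorem~\ref{thm:primes}(a) makes the iteration a strict contraction.
If $c=1/2$, and the graph is not a single cycle, then no product
ultrametric will do.

\subsection{The dimension of a typical iteration}

We can now ask how many factors a product ultrametric can have, when we
are free to choose the division of the coordinates among processors.

\begin{corollary}\label{cor:generic}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Almost every real $n$ by $n$ matrix is a strict contraction
  for a product ultrametric on the $n$ coordinates.
\item[(b)] For almost every pair $(A,Q)$, where $A$ is a matrix and $Q$
  is a homogeneous quadratic map of $\RR^n$, no $C^2$ map
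  $\sigma(x)=Ax+Q(x)+o(\norm{x}^2)$ is an orbit-strict contraction near
  $0$ for a product ultrametric, under any division of the coordinates
  among two or more processors.
\end{enumerate}
\end{corollary}
\begin{proof}
For a lift $C$, the determinant of $\mathrm{id}-C$ is an integer
polynomial in the entries of $A$, with constant term $1$. It cannot
vanish if those entries are algebraically independent, so (a) follows
from Lemma~\ref{lem:sufficient}.

For (b), fix one of the finitely many divisions. Condition (C1) is
equivalent to the $A_\omega$ spanning all matrices, which is a
Zariski-open condition. To see that it can be met, order the coordinates
so that those of $V_1$ are consecutive, and take the cyclic shift. The
conjugates of $P_1$ by its powers generate all diagonal matrices, and
together with the shift they generate all matrices. If (C1) holds and
(C2) fails, then the permutation involved is a single cycle, and the
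trace of $A$ is zero. So almost every $A$ is coupled. Almost every $A$
also lacks the eigenvalue $1$, which makes the fixed point isolated.

For such an $A$, suppose that an ultrametric exists.
Theorem~\ref{thm:main} gives a conjugacy
$\psi(x)=x+q(x)+o(\norm{x}^2)$, where the $i$th component of the
quadratic map $q$ depends only on $x_i$. The second-order terms of
$\sigma\circ\psi=\psi\circ A$ say that $Q=q\circ A-Aq$. The permitted
maps $q$ form a proper subspace of the quadratic maps, and so the
possible $Q$ do as well.
\end{proof}

Part (b) includes almost all of the pairs for which $|A|$ has spectral
radius below $1$. These maps contract a weighted maximum norm near $0$,
and so converge asynchronously there on $n$ processors. Yet the only
grouping of their coordinates that supports an orbit-strict contraction
has dimension one.

\subsection{Explicit ultrametrics}

Both of our constructions used the axiom of choice. The next result
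shows that the distances they produce could not have been Borel.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $d$ be any product
ultrametric for which $\sigma$ is an orbit-strict contraction near
$x^\ast$. Then for each $i$, the set
\[
  D=\setst{(a,b)\in V_i\times V_i}{d_i(x_i^\ast,a)\le d_i(x_i^\ast,b)}
\]
does not have the Baire property. In particular, it is not Borel.
\end{corollary}
\begin{proof}
Suppose that it does. The Baire property is preserved by homeomorphisms
and by restriction to open sets, so we may assume that $\sigma=A$ and
$x^\ast=0$. The set $D$ and its transpose cover $U_i\times U_i$, so $D$
is not meager there. By the Kuratowski--Ulam theorem~\cite{Kechris95},
some section $X=\setst{a\in U_i}{d_i(0,a)\le r}$, with $r=d_i(0,b)$ and
$b\in U_i$, has the Baire property and is not meager. By Pettis's
theorem~\cite{Kechris95}, $X-X$ is a neighborhood of $0$. For $a$ and
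$a'$ in $X$, the point $\tau_i(a,a',0)=w(a'-a)$ is within distance $r$
of $0$, and $w$ is invertible. So the ball of radius $r$ about $0$
contains a Euclidean neighborhood of $0$. This contradicts parts (a) and
(b) of Lemma~\ref{lem:fine}.
\end{proof}

\subsection{The role of the hypotheses}

Neither half of the coupling assumption can be omitted. Without (C1), we
could take $\sigma(x,y)=(0,x^2)$, which is not conjugate to its
Jacobian. It is a strict contraction when distinct first coordinates
have distance $2$, and distinct second coordinates have distance $1$.
Without (C2), we could take $\sigma(x,y)=(y/3,x/3)$, which has a lift
with eigenvalue $1$. It is a strict contraction when
$d_i(a,b)=\max(|a|,|b|)$ for $a\ne b$.

That last distance also works for many iterations that select one of
their inputs. On $[0,\infty)^k$, let $\sigma_i(x)=\max_jf_{ij}(x_j)$,
where $f_{ij}(0)=0$ and $0\le f_{ij}(t)<t$ for $t>0$. If changing $x_j$
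from $a$ to $b$ changes $\sigma_i$, then the larger of the two results
is $f_{ij}(a)$ or $f_{ij}(b)$, and is less than $\max(a,b)$. So $\sigma$
is a strict contraction, with no linearity or arithmetic involved.
Routing iterations are likewise built on selection, which helps to
explain why ultrametrics suit them.

Finally, the restrictions do not come from strictness on orbits alone.
If $\sigma$ contracts a weighted maximum norm and fixes $0$, then give
distinct $a$ and $b$ in $V_i$ the larger of their weighted norms as
their distance. Both $d(x,0)$ and $d(x,\sigma(x))$ are then equal to the
weighted norm of $x$, and decrease strictly when $\sigma$ is applied to
$x\ne0$. These are the two inequalities retained
in~\cite{DaggittZmigrodGriffin20,DaggittGriffin20}.

\section{Conclusion}

We have classified the continuously differentiable iterations that are
strict or orbit-strict contractions for a product ultrametric, near an
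isolated fixed point with coupled Jacobian. They are linear in suitable
coordinates, and the size of their coefficients does not decide the
matter. When the Jacobian is algebraic, what decides it is contraction
at a prime. The numerical and ultrametric methods for proving
asynchronous convergence therefore apply to substantially different
classes of maps.

Some cases remain open. A Jacobian that is not coupled allows linear and
nonlinear parts to coexist, and we have not described how they can fit
together. Nor have we treated iterations that both select and average,
such as those of stochastic dynamic programming, at fixed points where
they fail to be differentiable. Lemma~\ref{lem:obstruction} applies to
all of these, and may be a useful place to start.

\end{document}
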